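\documentclass[11pt, a4paper]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{An elementary consistency proof for likelihood ratio Haar smoothing of piecewise-constant Poisson intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Fryzlewicz's consistency theorem for the likelihood ratio Haar smoother of independent Poisson counts whose intensity is piecewise constant and bounded away from zero. One power series and Markov's inequality replace the five lemmas and the Cram\'er-type large deviation theorem of the original argument. We obtain the original error bound, under the original threshold condition, with probability tending to one for the whole original range of constants. The original statement also names an event, defined by two levels $t_1$ and $t_2$, on which the bound is to hold. We prove this assertion as it stands for $t_2 \le t_1$. For $t_2 > t_1$ we show that it is false, and prove a corrected form.
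\end{abstract}

\section{Introduction}

Wavelet thresholding \citep{dj94} estimates a signal by discarding those wavelet coefficients of the data that noise alone could plausibly explain. For Poisson counts, the noise level depends on the unknown signal, so some standardization is needed before a common threshold can be used. \cite{f17} bases each decision on the likelihood ratio test for the equality of the two local means that a Haar coefficient compares. Theorem 4.1 of that paper shows that, for piecewise-constant intensities bounded from above and away from zero, the resulting {\em likelihood ratio Haar} smoother attains a near-parametric rate with thresholds designed for standard Gaussian noise. The subject of this article is the proof of that theorem. (All our references to its statement and proof are to the arXiv version.)

The original proof, which is the only one we know of, has an analytic and a probabilistic component. In the first, four lemmas on second differences compare the likelihood ratio statistic with the ordinary Haar coefficient. In the second, moment bounds for log-concave distributions \citep{ss11} are used to verify Cram\'er's conditions, the strong asymptotic normality result of \cite{rss78} is invoked, and Mills' ratio inequality is applied to the resulting normal tail.

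Standardization of Poisson wavelet coefficients has been approached in several other ways. \cite{fn04} divide each Haar coefficient by an estimate of its standard deviation. \cite{rr10} derive data-driven thresholds from exponential inequalities and prove oracle bounds for them. \cite{kn04} factorize the Poisson likelihood into binomial terms and bound the Hellinger risk of penalized likelihood estimators. Outside the wavelet context, \cite{rw13} and \cite{w22} obtain sub-Gaussian tails for square-rooted log-likelihood ratios from the Chernoff bound.

Our simplification rests on two observations. Firstly, the squared likelihood ratio Haar coefficient is a multiple of a power series with positive coefficients, from which both of the required comparisons with the Haar coefficient can be read off. The upper comparison is sharp enough to dispose of all pure-noise coefficients in a single chain of inequalities. Secondly, the probabilistic part needs only the exponent of the normal tail, which the exponential Markov inequality \citep{c52} supplies directly. The series itself is classical; \cite{t00} uses it in a similar way to compare two divergences. From \cite{f17} we retain the division of the error into three groups of Haar coefficients, and the summation over those affected by change-points.

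Section \ref{sec:meth} defines the smoother. Section \ref{sec:th} states the result, and Section \ref{sec:links} explains why the original formulation needs a correction when $t_2 > t_1$. Section \ref{sec:disc} records a risk bound obtained as a by-product. The proofs are in the appendix.

\section{General methodology}
\label{sec:meth}

Let $n = 2^J$ with $J \ge 1$, and let $X_i \sim \mbox{Pois}(\lambda_i)$, $i = 1, \ldots, n$, be independent. Throughout, $\Lambda = (\lambda_1, \ldots, \lambda_n)$ is a positive vector with at most $N$ change-points, that is, indices $i$ for which $\lambda_i \neq \lambda_{i-1}$. We write $\bar{\Lambda} = \max_i \lambda_i$, $\underline{\Lambda} = \min_i \lambda_i$ and $\Lambda' = \bar{\Lambda} - \underline{\Lambda}$.

A {\em block} at scale $j \in \{0, \ldots, J\}$ is a set $I = \{(k-1)2^j + 1, \ldots, k2^j\}$ with $1 \le k \le 2^{J-j}$. We denote the averages of the data and of the intensity over $I$ by $\bar{X}_I$ and $\bar{\lambda}_I$, and their overall averages by $\bar{X}_1^n$ and $\bar{\lambda}_1^n$. For $j \ge 1$, let $u$ and $v$ be the averages of the data over the left and right halves of $I$. The Haar coefficient and the likelihood ratio Haar coefficient of $I$ are, respectively,
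\begin{align*}
d_I &= |I|^{1/2} (u - v)/2,\\
g_I &= \mbox{sign}(u-v)\, |I|^{1/2} \left\{ u \log u + v \log v - (u+v) \log \frac{u+v}{2} \right\}^{1/2},
\end{align*}
where $0 \log 0 = 0$. Given a threshold $t > 0$ and a cut-off scale $J_0$, the smoother estimates $\mu_I = E(d_I)$ by
\[
\hat{\mu}_I = \begin{cases}
0 & \mbox{if } 1 \le j \le J_0,\\
d_I\, \mathbb{I}(|g_I| > t) & \mbox{if } J_0 < j \le J.
\end{cases}
\]
The estimate $\hat{\Lambda}$ is the vector with Haar coefficients $\hat{\mu}_I$ and overall average $\bar{X}_1^n$. As the Haar basis is orthonormal, its error in the $l_2$-norm satisfies
\begin{equation}
\label{eq:pars}
\| \hat{\Lambda} - \Lambda \|^2 = \sum_{I :\, |I| \ge 2} (\hat{\mu}_I - \mu_I)^2 + n (\bar{X}_1^n - \bar{\lambda}_1^n)^2.
\end{equation}

\section{Theoretical analysis of the smoother}
\label{sec:th}

Fix $\beta \in (0,1)$, and let $J_0 = \lfloor \log_2 n^\beta \rfloor$ and $\varepsilon = 2^{-(J_0+1)/2} \underline{\Lambda}^{-1/2}$. For $t_1, t_2 > 0$, the events considered in \cite{f17} are
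\begin{align*}
{\mathcal A}(t_1) &= \{ \bar{\lambda}_I^{-1/2} |d_I - \mu_I| < t_1 \mbox{ for all blocks $I$ at scales } j > J_0 \},\\
{\mathcal B}(t_2) &= \{ |I|^{1/2} \bar{\lambda}_I^{-1/2} |\bar{X}_I - \bar{\lambda}_I| < t_2 \mbox{ for all blocks $I$ at scales } j \ge J_0 \}.
\end{align*}
We abbreviate them to ${\mathcal A}$ and ${\mathcal B}$. The error bound stated in that paper is $R(t_1)$, where
\begin{align*}
R(b) = {} & \frac{1}{2} n^{-1} N (\Lambda')^2 (n^\beta - 1)\\
& + 2 n^{-1} N \bar{\Lambda}^{1/2} \left\{ (J - J_0)(t^2 + t_1^2) \bar{\Lambda}^{1/2} + t^2 t_2 (2 + 2^{1/2}) n^{-\beta/2} \right\} + n^{-1} b^2 \bar{\lambda}_1^n.
\end{align*}
Note that the argument $b$ enters the last term only.

\begin{theorem}
\label{th:main}
In the setting of Section \ref{sec:meth}, with $J_0$ as above, the following hold.
\begin{enumerate}
\item[(i)] Let $\underline{\Lambda}$ be bounded away from zero, and let $t_1 = C_1 \log^{1/2} n$ and $t_2 = C_2 \log^{1/2} n$ with constants $C_1, C_2 > \{2(1-\beta)\}^{1/2}$. Then $P({\mathcal A} \cap {\mathcal B}) \to 1$ as $n \to \infty$.
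\item[(ii)] For any $n = 2^J$ and any $t_1, t_2 > 0$, put $\tau = \max(2^{1/2} t_2 - t_1/2,\, 0)$. If
\begin{equation}
\label{eq:new}
t^2 (1 - \tau \varepsilon) \ge t_1^2,
\end{equation}
then $n^{-1} \| \hat{\Lambda} - \Lambda \|^2 \le R(t_2)$ on ${\mathcal A} \cap {\mathcal B}$.
\end{enumerate}
\end{theorem}

If $t_2 \le t_1$, then $\tau \le t_2$ and $R(t_2) \le R(t_1)$, which gives part (a) of the corollary below. Part (b) follows by applying (a) and Theorem \ref{th:main}(i) with $\min(t_1, t_2)$ in place of $t_2$, because lowering $t_2$ preserves (\ref{eq:old}) and cannot increase $R(t_1)$.

\begin{corollary}
\label{cor:orig}
In the same setting, let $t$ satisfy the threshold condition of \cite{f17},
\begin{equation}
\label{eq:old}
t \ge \frac{t_1}{(1 - t_2 \varepsilon)^{1/2}}, \qquad \mbox{where } t_2 \varepsilon < 1.
\end{equation}
\begin{enumerate}
\item[(a)] If $t_2 \le t_1$, then $n^{-1} \| \hat{\Lambda} - \Lambda \|^2 \le R(t_1)$ on ${\mathcal A} \cap {\mathcal B}$.
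\item[(b)] For any $t_1, t_2 > 0$, the same bound holds on ${\mathcal A}(t_1) \cap {\mathcal B}(\min(t_1, t_2))$. Under the assumptions of Theorem \ref{th:main}(i), the probability of this event tends to one.
\end{enumerate}
\end{corollary}

The statistical conclusions of \cite{f17} follow. Suppose that $N$ and $\bar{\Lambda}$ are bounded and that $\underline{\Lambda}$ is bounded away from zero. Choosing $C_1 = C_2$ strictly between $\{2(1-\beta)\}^{1/2}$ and $2^{1/2}$, we see that the universal threshold $t = \{2 \log n\}^{1/2}$ satisfies (\ref{eq:old}) for large $n$. It therefore yields an error of order $n^{\beta - 1}$ with probability tending to one.

\section{Links with the original statement}
\label{sec:links}

Theorem 4.1 of \cite{f17} consists of our Theorem \ref{th:main}(i) and of Corollary \ref{cor:orig}(a), the latter without the proviso $t_2 \le t_1$. Two steps of its proof need amending, and each is reflected in a counterexample with $t_2 > t_1$. Both outcomes below have positive probability. Nothing in this section is used in our proofs.

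\begin{itemize}
\item
The last term of (\ref{eq:pars}) is bounded there by appeal to ${\mathcal A}$, although it is ${\mathcal B}$ that controls it. As a result, the assertion fails for {\em every} pair of constants $C_2 > C_1$. Indeed, take $\lambda_i \equiv 1$, $N = 0$, $c \in (C_1, C_2)$ and $\rho = 1 + c\, (n^{-1} \log n)^{1/2}$, and consider the outcome $X_i = \lfloor i \rho \rfloor - \lfloor (i-1) \rho \rfloor$. The sum over any block $I$ is within 1 of $\rho |I|$, so $|d_I| < 2$ and $|I|^{1/2} |\bar{X}_I - 1| < c \log^{1/2} n + 1$. For large $n$, this outcome is therefore in ${\mathcal A} \cap {\mathcal B}$ and, whatever the threshold,
\[
\| \hat{\Lambda} - \Lambda \|^2 \ge n (\bar{X}_1^n - 1)^2 \ge (c \log^{1/2} n - 1)^2 > t_1^2 = n R(t_1).
\]
\item
The event ${\mathcal B}$ is applied there to the halves of a block at scale $j$ with the factor $2^{j/2}$ in place of $2^{(j-1)/2}$. Because of this, it is not enough to change $R(t_1)$ to $R(t_2)$. Take $n = 2$, $\Lambda = (50, 50)$, $N = 0$, $t_1 = 2.01$, $t_2 = 5.01$ and $t^2 = 8.1$. Then $J_0 = 0$, $\varepsilon = 0.1$ and (\ref{eq:old}) holds. The outcome $(X_1, X_2) = (35, 15)$ is in ${\mathcal A} \cap {\mathcal B}$ and has $g_{\{1,2\}}^2 > 8.2$. Hence $\hat{\Lambda} = (35, 15)$ and $\| \hat{\Lambda} - \Lambda \|^2 = 1450$, whereas $n R(t_2) < 1256$.
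\end{itemize}

Thus, for $t_2 > t_1$, either the event or the constants must change, and Section \ref{sec:th} covers both options. Corollary \ref{cor:orig}(b) keeps the original threshold condition and bound, and shrinks the event. Theorem \ref{th:main}(ii) keeps the original event. It also contains what the original argument delivers once the two steps are amended, namely the bound $R(t_2)$ under (\ref{eq:new}) with the larger value $2^{1/2} t_2$ in place of $\tau$.

\section{Additional discussion}
\label{sec:disc}

The finest scales are discarded in \cite{f17} because strong asymptotic normality is unavailable there, although the simulations in that paper take $J_0 = 0$. If one is interested in the expected error, rather than in the event ${\mathcal A} \cap {\mathcal B}$, then both the cut-off and the uniform lower bound on the intensity can be removed. For this, we combine Lemma \ref{lem:key} with the binomial conditioning used by \cite{kn04} and with the Chernoff bound in the form used by \cite{rw13}. The proof of Theorem \ref{th:main} does not depend on this result.

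\begin{proposition}
\label{prop:risk}
In the setting of Section \ref{sec:meth}, take $J_0 = 0$ and $t = \{2 \log n\}^{1/2}$. Then
\[
n^{-1} E \| \hat{\Lambda} - \Lambda \|^2 \le n^{-1} \bar{\Lambda} \left\{ 2 N J (2 \log n + 1) + 4 \log n + 5 \right\}.
\]
\end{proposition}

For bounded $N$ and $\bar{\Lambda}$, the right-hand side is of order $n^{-1} \log^2 n$.

\appendix

\section{Technical results}

\begin{lemma}
\label{lem:key}
Let the halves of a block $I$ have averages $u \neq v$, and put $h = |u - v|/2$. Then
\[
\frac{d_I^2}{\bar{X}_I} \le g_I^2 \le \frac{|I|\, h^2}{\min(u,v) + h/2}.
\]
\end{lemma}

\noindent {\bf Proof.} With $x = h / \bar{X}_I \in (0, 1]$, we have $g_I^2 = |I| \bar{X}_I\, \phi(x)$, where
\[
\phi(x) = (1+x) \log(1+x) + (1-x) \log(1-x) = \sum_{r \ge 1} \frac{x^{2r}}{r(2r-1)}.
\]
The coefficients after the first are positive and sum to $\phi(1) - 1 = 2 \log 2 - 1 < 1/2$. Hence $x^2 \le \phi(x) \le x^2 (1 + x/2) \le x^2 / (1 - x/2)$. Now multiply by $|I| \bar{X}_I$, and use $d_I^2 = |I| h^2$ and $\bar{X}_I = \min(u,v) + h$. \hfill $\Box$

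\vspace{10pt}

In the remaining case $u = v$, we have $d_I = g_I = 0$, and the bounds drawn from the lemma below hold trivially.

\vspace{10pt}

\noindent {\bf Proof of Theorem \ref{th:main}.}

(i) Each inequality in ${\mathcal A}$ or ${\mathcal B}$ bounds the modulus of a variable of the form
\[
Z = M^{-1/2} \sum_{i \in I} \pm (X_i - \lambda_i), \qquad M = \sum_{i \in I} \lambda_i \ge n^\beta \underline{\Lambda} / 2,
\]
with non-random signs. Since $\log E\, e^{y(X_i - \lambda_i)} = \lambda_i (e^y - 1 - y) \le \lambda_i y^2 e^{|y|} / 2$, Markov's inequality applied to $e^{zZ}$ and $e^{-zZ}$ gives, for $z > 0$,
\[
P(|Z| \ge z) \le 2 \exp \left( - z^2 + \frac{z^2}{2}\, e^{z / \sqrt{M}} \right).
\]
For $z = C \log^{1/2} n$ we have $z / \sqrt{M} \to 0$ uniformly in $I$, so the right-hand side is $n^{-C^2/2 + o(1)}$. Fewer than $4 n^{1-\beta}$ blocks are involved, and both $C_1^2/2$ and $C_2^2/2$ exceed $1 - \beta$. The union bound proves (i).

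(ii) We work on ${\mathcal A} \cap {\mathcal B}$, where the last term of (\ref{eq:pars}) is at most $t_2^2 \bar{\lambda}_1^n$. Call a block {\em flat} if $\Lambda$ is constant on it. Flat blocks have $\mu_I = 0$, and each scale has at most $N$ blocks that are not flat.

{\em Scales $j \le J_0$.} Here $\hat{\mu}_I = 0$ and $\mu_I^2 \le 2^{j-2} (\Lambda')^2$. The contribution to (\ref{eq:pars}) is at most
\begin{equation}
\label{eq:fine}
N (\Lambda')^2 \sum_{j=1}^{J_0} 2^{j-2} \le \frac{1}{2} N (\Lambda')^2 (n^\beta - 1).
\end{equation}

{\em Flat blocks at scales $j > J_0$.} Let $\lambda$ be the intensity on $I$ and $\sigma = (\lambda / |I|)^{1/2}$, so that $\sigma \le \varepsilon \lambda$. The event ${\mathcal A}$ gives $h < t_1 \sigma$, and ${\mathcal B}$, applied to the halves of $I$, gives $\min(u,v) > \lambda - 2^{1/2} t_2 \sigma$. For fixed $\min(u,v) \ge 0$, the upper bound in Lemma \ref{lem:key} increases with $h$. Therefore
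\[
g_I^2 \le \frac{t_1^2 \lambda}{\min(u,v) + t_1 \sigma / 2} \le \frac{t_1^2 \lambda}{\lambda - \tau \sigma} \le \frac{t_1^2}{1 - \tau \varepsilon} \le t^2,
\]
where (\ref{eq:new}) gives both the last step and the positivity of the denominators. Thus $\hat{\mu}_I = 0 = \mu_I$, and these blocks contribute nothing.

{\em Other blocks at scales $j > J_0$.} The lower bound in Lemma \ref{lem:key} gives $(\hat{\mu}_I - d_I)^2 = d_I^2\, \mathbb{I}(|g_I| \le t) \le t^2 \bar{X}_I$. So, for every outcome,
\begin{equation}
\label{eq:one}
(\hat{\mu}_I - \mu_I)^2 \le 2 t^2 \bar{X}_I + 2 (d_I - \mu_I)^2.
\end{equation}
On ${\mathcal A} \cap {\mathcal B}$, this is at most $2 t^2 (\bar{\Lambda} + t_2 2^{-j/2} \bar{\Lambda}^{1/2}) + 2 t_1^2 \bar{\Lambda}$. As $\sum_{j > J_0} 2^{-j/2} \le (2 + 2^{1/2}) n^{-\beta/2}$, these blocks contribute at most
\begin{equation}
\label{eq:jump}
2 N \bar{\Lambda}^{1/2} \left\{ (J - J_0)(t^2 + t_1^2) \bar{\Lambda}^{1/2} + t^2 t_2 (2 + 2^{1/2}) n^{-\beta/2} \right\}.
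\end{equation}
The sum of (\ref{eq:fine}), (\ref{eq:jump}) and $t_2^2 \bar{\lambda}_1^n$ is $n R(t_2)$. \hfill $\Box$

\vspace{10pt}

\noindent {\bf Proof of Proposition \ref{prop:risk}.}

We take expectations in (\ref{eq:pars}). The last term contributes at most $\bar{\Lambda}$. By (\ref{eq:one}), each of the at most $NJ$ blocks that are not flat contributes at most $2 (t^2 + 1) \bar{\Lambda}$.

Let $I$ be flat, with total count $S$. If $S = 0$, then $g_I = 0$. Given $S \ge 1$, the count $U$ in the left half of $I$ is $\mbox{Bin}(S, 1/2)$, and $g_I^2 = S \phi(|2U - S| / S)$. The binomial Chernoff bound \citep[Theorem 1]{h63} states that
\[
P(|2U - S| \ge xS \mid S) \le 2 e^{-S \phi(x)/2}, \qquad 0 < x < 1.
\]
Since $\phi$ is continuous and increasing on $[0,1]$, it follows that $P(g_I^2 > y \mid S) \le 2 e^{-y/2}$ for all $y > 0$. Using $d_I^2 \le \bar{X}_I g_I^2$ and integrating this tail, we obtain
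\[
E(\hat{\mu}_I^2) \le E \left[ \bar{X}_I\, E \{ g_I^2\, \mathbb{I}(g_I^2 > t^2) \mid S \} \right] \le \bar{\Lambda} (2 t^2 + 4) e^{-t^2/2} = n^{-1} \bar{\Lambda} (4 \log n + 4).
\]
There are fewer than $n$ such terms in (\ref{eq:pars}), and the result follows. \hfill $\Box$

\end{document}
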